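\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\hf}[1]{\lfloor\lfloor #1\rfloor\rfloor}
\newcommand{\hc}[1]{\lceil\lceil #1\rceil\rceil}
\newcommand{\wl}{w_{low}}
\newcommand{\wh}{w_{high}}

\begin{document}

\title{Station Assignment with Reallocation,\\ One Layer at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Station Assignment, clients with laxity and bandwidth requirements come and go online. They must be served by few stations, and moving a client has a cost inversely proportional to its laxity. Halper, Mosteiro, Rossikova and Wong bounded the station usage and the reallocation cost of their protocol CPR. We give a simpler proof. The protocol is a stack of copies of the obvious rule for packing \emph{identical} items, in which the bins of one copy are items of the next, so only that rule has to be analyzed. The bound on stations improves from $4(OPT+\Gamma+1)$ to $4\,OPT+\Gamma$, where $\Gamma$ is the number of client classes in use. The original reallocation bound follows on every input for the constant and linear classifications. For the logarithmic classification we show that it is false as stated. There we prove it for laxities that are powers of $2$ up to $2^{50}$, we prove a corrected bound for all inputs, and we show that both original bounds hold on all inputs once each class is cut into at most four.
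\end{abstract}

\section{Introduction}

Consider mobile devices, such as medical sensors, that must report regularly to fixed access points. Each device, or \emph{client}, uses some bandwidth when it transmits, and it can stay silent only for a limited time, its \emph{laxity}. Each access point, or \emph{station}, has a limited capacity. As clients leave, the remaining ones may end up scattered over many lightly used stations. They can be gathered by \emph{reallocating} some of them, but this disturbs the clients that are moved, and most of all those that transmit often.

Halper, Mosteiro, Rossikova and Wong~\cite{HMRW} formalized this trade-off as \emph{Station Assignment with Reallocation} (SA). Their main theorem bounds both costs for a protocol called \emph{Classified Preemptive Reallocation} (CPR). In this paper we derive the guarantees of CPR from the case in which all items to be packed are the same.

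\parhead{Previous work}
When every client needs the whole capacity of a station, SA is Windows Scheduling (WS), for which Bar-Noy and Ladner~\cite{BL} represented schedules by trees. Chan and Wong~\cite{CW} handled departures by keeping at most one available leaf per depth in each tree. Farach-Colton, Leal, Mosteiro and Thraves~\cite{FLMT} extended that invariant to the whole forest in their Preemptive Reallocation protocol, which for laxities that are powers of $2$ uses exactly the total load, rounded up. A second protocol of theirs, Classified Reallocation, keeps clients of equal laxity together and fills a vacancy with a client from the channel that is not full. This is the rule for identical items that we use.

The only earlier analysis of CPR that we know of is the one in~\cite{HMRW}. It maintains a two-part invariant on the forest by following the chain of moves that a departure sets off. It then adds up the unused space over all depths and classes, and finally evaluates a worst-case departure with a geometric sum. We keep the geometric sum and the rounding to powers of $2$.

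\parhead{SA and other packing problems}
Treating two small objects as one object of twice the size is an old device. It is standard in pinwheel scheduling~\cite{Holte,Kawamura}, and it drives the package-merge algorithm~\cite{LH} and binomial queues~\cite{Vuillemin}. It is also well known that bin packing becomes easy when item sizes divide one another~\cite{CGJ}. Our contribution is to observe that all of CPR, including its handling of stations and departures, splits along these lines into independent copies of one rule.

\section{Our Results}

CPR groups clients into classes, and~\cite{HMRW} considers three classifications, called constant, logarithmic and linear. Our results are the following.
\begin{itemize}
\item We prove bounds on station usage and reallocation cost for every classification and every input (Theorem~\ref{thm:main}). The only invariant needed says that, among bins of identical items, at most one is not full (Lemma~\ref{lem:rule}). Its proof involves no trees, laxities or bandwidths. Stations are then counted exactly, so unused space is never estimated, and each departure pays for its own moves, so no worst case has to be identified.
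\item We deduce the main theorem of~\cite{HMRW} (Corollary~\ref{cor:orig}). Its station bound follows in all cases, with the additive term $4\Gamma+4$ lowered to $\Gamma$. Its reallocation bound follows for all inputs under the constant and linear classifications, and for laxities that are powers of $2$ up to $2^{50}$ under the logarithmic one.
\item We show that a restriction is unavoidable in the last case: the stated reallocation bound fails on an input with nine clients, and also for very large powers of $2$ (Lemma~\ref{lem:neg}). We repair it for all inputs in two ways, by adjusting the bound (Corollary~\ref{cor:orig}) and by refining the classes while keeping both stated bounds (Corollary~\ref{cor:split}).
\end{itemize}

\section{Definitions}

\parhead{Model}
We use the model of~\cite{HMRW}. Time is divided into slots, and there is an unlimited supply of stations of capacity $B$. A client $c$ has an integer laxity $w_c\geq1$ and a bandwidth $0<b_c\leq B$, and it is active during an interval of slots. We write $C(t)$ for the set of clients active in slot $t$.

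\parhead{Notation}
Logarithms are binary. The largest power of $2$ that is at most $x$ is $\hf{x}$, and the smallest one that is at least $x$ is $\hc{x}$. The \emph{weight} of a set of clients is the sum of $1/w_c$ over the set.

\parhead{Problem}
While active, a client $c$ must transmit to a station at least once in every $w_c$ consecutive slots. The bandwidths received by a station in one slot must add up to at most $B$. A station is \emph{active} if some client is assigned to it.

\parhead{Algorithms}
An algorithm learns $w_c$ and $b_c$ when $c$ arrives, and it has no advance notice of departures. Arrivals and departures are handled one by one at the start of a slot. A client may be reallocated to another station at cost $\rho/w_c$, for a fixed $\rho>0$. As in~\cite{HMRW}, the laxity of a client may be exceeded at the moment when its schedule is changed.

\parhead{Performance Metric}
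Let $S(ALG,t)$ be the number of active stations in slot $t$, and let $S(OPT,t)$ be the least number of stations that can serve $C(t)$ indefinitely. Let $\mathcal R(t)$ be the cost of the reallocations made at the start of slot $t$. Let $\mathcal D(t)$ be the weight of the clients that have left since the previous slot with reallocations, including those whose departure is handled at $t$. An algorithm achieves an \emph{$(\alpha,\beta)$-performance} if, for all $t$,
\[
S(ALG,t)\leq\alpha\,S(OPT,t)\qquad\text{and}\qquad \mathcal R(t)\leq\beta\,\mathcal D(t).
\]
Maxima over $t$ range over the slots with $C(t)\neq\emptyset$.

\section{Algorithms}
\label{sec:alg}

\parhead{Classes}
A \emph{classification} divides $[1,\infty)$ into consecutive bounded intervals $[\wl,\wh)$. In the \emph{constant}, \emph{logarithmic} and \emph{linear} classifications the first limits are $1,2,4$, and each limit $w\geq4$ is followed by $2w$, $w\log w$ and $w^2$, respectively. For a client $c$, let
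\[
p_c=\hf{w_c},\qquad m_c=\hf{B/b_c}.
\]
We call $p_c$ the \emph{period} of $c$. The \emph{class} of $c$ is given by $m_c$ and by the interval that contains $p_c$~\cite[Algorithm~2]{HMRW}. The least period in that class is $\ell_c=\hc{\wl}$. We write $\Gamma(t)$ for the number of classes that have a client in $C(t)$. Different classes use different stations, so we fix one class and write $m$ and $\ell$ without subscripts.

\parhead{Broadcast Trees}
A node of period $p$ stands for a residue class of slots modulo $p$. It may be split into two children of period $2p$. A station has $m\ell$ binary trees, called \emph{subtrees}, whose roots are $m$ copies of each residue class modulo $\ell$. Each client $c$ holds its own leaf of period $p_c$ and transmits in the slots of that leaf. The other leaves are \emph{available}, and two available siblings are merged into their parent. This schedule is valid, because $p_c\leq w_c$ and each slot is used by at most $m$ clients, each of bandwidth at most $B/m$.

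\parhead{Classified Preemptive Reallocation}
When $c$ arrives, CPR takes an available leaf of the largest period not exceeding $p_c$, activating a new station if there is none. It splits this leaf along one path down to period $p_c$ and places $c$ there.

When $c$ departs, its leaf $v$ becomes available, and CPR proceeds as follows.\footnote{We follow the description in the text of~\cite{HMRW}, on which the proof there relies. The pseudocode in~\cite{HMRW} omits the cases in which the two available leaves are siblings or belong to the same station.}
\begin{itemize}
\item Suppose that $v$ is not a root. If its sibling is available, CPR continues from the parent of $v$. Otherwise, if another leaf $v'$ of the same period is available, it moves the lighter of the siblings of $v$ and $v'$ next to the other one, and continues from the parent left empty. Otherwise it stops.
\item Suppose that $v$ is a root. If its station still has clients and another active station has an empty subtree, CPR moves a nonempty subtree between these two stations, into one that has exactly one empty subtree. A station left without clients is deactivated.
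\end{itemize}

\parhead{Identical items}
The following rule keeps items in bins that have room for $k$ items each.
\begin{description}
\item[Insert.] Put the item in a bin that is not full. If there is none, open a new bin for it.
\item[Delete.] Remove the item. If its bin is still nonempty and another bin is not full, move one item between these two bins, into one that has exactly one vacancy. Discard a bin that becomes empty.
\end{description}
An insertion moves nothing and opens at most one bin. A deletion moves at most one item and discards at most one bin.

\parhead{CPR as a stack of layers}
For $p=\ell,2\ell,4\ell,\dots$, the \emph{items} of \emph{layer} $p$ are the nodes of period $p$ that are not available. The \emph{bin} of an item is its parent if $p>\ell$, and its station if $p=\ell$. Thus $k=2$ for $p>\ell$, and $k=m\ell$ for $p=\ell$. Every item is a client's leaf or an internal node, so
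\begin{equation}\label{eq:stack}
\text{items of layer $p$}\;=\;\text{clients of period $p$}\;\sqcup\;\text{bins of layer $2p$}.
\end{equation}
A vacancy in layer $p$ is the same thing as an available leaf of period $p$. In this vocabulary, the description of CPR reads as follows.
\begin{quote}
The arrival or departure of $c$ is an Insert or Delete in layer $p_c$. Opening or discarding a bin in a layer $p>\ell$ is an Insert or Delete in layer $p/2$.
\end{quote}
Indeed, the path created on an arrival consists of the newly opened bins, and the two cases of a departure are Delete for $k=2$ and for $k=m\ell$. A moved item takes its contents along, so a move in one layer does not change which item is in which bin in any other layer. Hence every layer runs the rule for identical items on its own sequence of operations.

\section{Analysis}

For a class with limits $\wl$ and $\wh$, let $q=\hf{\wh}/\hc{\wl}$. Let $q(t)$ be the value of $q$ for the class with the largest limits in use in slot $t$. The main theorem of~\cite{HMRW} (Theorem~1 of the arXiv version) states that CPR achieves an $(\alpha_0,\beta_0)$-performance, where
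\[
\alpha_0=\max_t\frac{4(1+\Gamma(t)+S(OPT,t))}{S(OPT,t)},\qquad
\beta_0=\max_t\rho\,(2q(t)-1).
\]

We begin with a negative result, which shows how much of this can be true. It is not used in the proofs that follow. In the logarithmic classification, the logarithms of the first limits are, to two decimals,
\begin{gather*}
0,\ 1,\ 2,\ 3,\ 4.58,\ 6.78,\ 9.54,\ 12.80,\ 16.48,\ 20.52,\\
24.88,\ 29.51,\ 34.40,\ 39.50,\ 44.81,\ 50.29,\ 55.94,
\end{gather*}
so the first values of $q$ are
\begin{equation}\label{eq:q}
2,\ 2,\ 2,\ 2,\ 2,\ 4,\ 4,\ 8,\ 8,\ 8,\ 16,\ 16,\ 16,\ 16,\ 32,\ 16.
\end{equation}

\begin{lemma}\label{lem:neg}
Under the logarithmic classification, CPR has $\mathcal R(t)>\beta_0\mathcal D(t)$ for some $t$ on (i) an input with nine clients, all in one class, and (ii) an input whose laxities are all powers of $2$.
\end{lemma}
\begin{proof}
Let all bandwidths be $B$, and take a class with $\ell>2$. A client of this class with laxity $w$ arrives, followed by $\ell$ clients of laxity $\ell$. Each takes its own subtree, so the last one activates a second station. Now the first client departs, and CPR moves the last client into the emptied subtree. This gives $\mathcal R(t)/\mathcal D(t)=\rho w/\ell$.

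For (i), take the interval $[8,24)$ and $w=31$, whose period is $16$. The ratio is $31\rho/8$, whereas $\beta_0=3\rho$. For (ii), take $\ell=2^{45}$ and $w=2^{50}$, and keep one more client, of laxity $2^{51}$, active throughout. The ratio is $32\rho$, whereas $q(t)=16$ at all times and $\beta_0=31\rho$.
\end{proof}

We turn to the upper bounds. They rest on the following lemma.

\begin{lemma}\label{lem:rule}
Starting with no bins, the rule for identical items can always be carried out, and after each operation at most one bin is not full. Hence $n$ items occupy $\lceil n/k\rceil$ bins.
\end{lemma}
\begin{proof}
We use induction on the operations. An insertion opens a bin only if all bins are full. Removing an item leaves two nonempty bins that are not full only if the item came from a full bin. That bin now has exactly one vacancy, so a move is possible, and the move fills the bin that receives it.
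\end{proof}

\begin{theorem}\label{thm:main}
For every classification and every input, CPR achieves an $(\alpha,\beta)$-performance with
\[
\alpha=\max_t\frac{\Gamma(t)+4S(OPT,t)}{S(OPT,t)},\qquad
\beta=\max_c\rho\left(\frac{2w_c}{\ell_c}-1\right).
\]
\end{theorem}
\begin{proof}
To bound $\alpha$, fix a slot $t$ and a class with active clients $K$. Let $n_p$ be the number of items in layer $p$. By~\eqref{eq:stack} and Lemma~\ref{lem:rule},
\[
n_p=|\{c\in K:p_c=p\}|+\lceil n_{2p}/2\rceil ,
\]
and the class uses $\lceil n_\ell/(m\ell)\rceil$ stations. We have $n_p=0$ for large $p$, and $\lceil\lceil x\rceil/k\rceil=\lceil x/k\rceil$ for every positive integer $k$. Downward induction on $p$ therefore gives $n_p=\lceil\sum_{c\in K:\,p_c\geq p}p/p_c\rceil$, so the number of stations of the class is exactly
\[
\left\lceil\sum_{c\in K}\frac1{m\,p_c}\right\rceil\;\leq\;1+4\sum_{c\in K}\frac{b_c}{B\,w_c}.
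\]
The inequality uses $w_c<2p_c$ and $B/b_c<2m$. In any schedule that serves $C(t)$ indefinitely, client $c$ transmits in at least a $1/w_c$ fraction of the slots, so $\sum_{c\in C(t)}b_c/w_c\leq B\cdot S(OPT,t)$. Summing over the classes yields
\[
S(CPR,t)\leq\Gamma(t)+4S(OPT,t).
\]

To bound $\beta$, note that an item of layer $p$ has weight at most $1/p$, since it is either a client with $w_c\geq p$ or a bin with at most two items of layer $2p$. Arrivals move nothing. The departure of $c$ causes at most one deletion, and so at most one move, in each of the layers $p_c,p_c/2,\dots,\ell_c$, and none elsewhere. Its cost is thus at most
\[
\rho\left(\frac1{p_c}+\frac2{p_c}+\dots+\frac1{\ell_c}\right)
=\rho\left(\frac2{\ell_c}-\frac1{p_c}\right)
\leq\rho\left(\frac2{\ell_c}-\frac1{w_c}\right)\leq\frac{\beta}{w_c}.
\]
Summing over the departures handled at $t$ yields $\mathcal R(t)\leq\beta\,\mathcal D(t)$.
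\end{proof}

The theorem of~\cite{HMRW} follows by substituting the limits of the classes.

\begin{corollary}\label{cor:orig}
For every classification and every input, CPR achieves an $(\alpha_0,\beta_1)$-performance, where $\beta_1$ is the maximum of $\rho(2\hc{\wh}/\hc{\wl}-1)$ over the classes used. It achieves an $(\alpha_0,\beta_0)$-performance provided that
\begin{enumerate}
\item[(A)] every client has $w_c\leq\hf{\wh}$, for the upper limit $\wh$ of its class, and
\item[(B)] among the classes used, $q$ does not decrease as the limits increase.
\end{enumerate}
Both conditions hold for every input under the constant and linear classifications. Under the logarithmic classification they hold if the laxities are powers of $2$ not exceeding $2^{50}$.
\end{corollary}
\begin{proof}
Clearly $\alpha\leq\alpha_0$. From $p_c<\wh$ we get $w_c<2p_c\leq\hc{\wh}$, so $\beta\leq\beta_1$. If $c$ is active in slot $t$, then (A) and (B) give $w_c/\ell_c\leq q\leq q(t)$, so $\beta\leq\beta_0$.

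Condition (A) holds whenever $\wh$ or $w_c$ is a power of $2$, and all limits of the constant and linear classifications are powers of $2$. As for (B), the values of $q$ are $2,2,2,\dots$ for the constant classification and $2,2,4,16,256,\dots$ for the linear one. For the logarithmic one, periods up to $2^{50}$ involve only the first fifteen values in~\eqref{eq:q}.
\end{proof}

The proof in~\cite{HMRW} uses both conditions implicitly: (A) when it takes the departed weight to be at least $1/\hf{\wh}$, and (B) when it passes to the class with the largest limits. Neither can be dropped, since input (i) of Lemma~\ref{lem:neg} satisfies (B) and input (ii) satisfies (A).

Because $\alpha$ is smaller than $\alpha_0$, we can afford more classes, and this recovers the stated bounds in the remaining case.

\begin{corollary}\label{cor:split}
Refine the logarithmic classification by giving each of the three largest periods of every interval (or each period, if there are fewer) an interval of its own. With these classes, CPR achieves an $(\alpha_0,\beta_0)$-performance on every input, where $\alpha_0$ and $\beta_0$ are computed from the unrefined classes.
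\end{corollary}
\begin{proof}
At most $4\Gamma(t)$ refined classes are in use, so Theorem~\ref{thm:main} gives $\alpha\leq\alpha_0$. For $\beta\leq\beta_0$ it suffices to show $w_c/\ell_c\leq q(t)$ for $c\in C(t)$, where $\ell_c$ refers to the refined class.

Every unrefined class has $q>\wh/(4\wl)$, and the quotient $\wh/\wl$ is nondecreasing from one interval to the next. It exceeds $4$ from the fifth interval on, so by~\eqref{eq:q} the power of two $q$ is always at least $2$. If $p_c$ has an interval of its own, then $w_c/\ell_c<2\leq q(t)$. Otherwise $8p_c<\wh$ for the unrefined class of $c$, and
\[
\frac{w_c}{\ell_c}<\frac{2p_c}{\wl}<\frac{\wh}{4\wl}<q(t).\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}

We have analyzed CPR as a stack of layers, each packing identical items. The number of stations is a nested ceiling, and a departure costs at most one move per layer. This proves the theorem of Halper et al., with a better station bound, for their constant and linear classifications. For the logarithmic classification it shows which restrictions or changes make the theorem hold.

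The layers interact only by opening and discarding bins, so the rule can be changed in one layer without affecting the others. A natural next step is to let a layer tolerate several bins that are not full, and to determine how much reallocation cost this saves for a given number of extra stations.

\end{document}
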